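# Optimal Model-Blind Ranking for Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling confidence regions for the regression function of binary classification rank the observed sample among $m-1$ samples simulated from a candidate model. The candidate is dropped if the observed sample takes one of the top $r$ ranks. We call a ranking *blind* if it sees the $m$ samples but not the candidate, and ask how fast such a ranking can exclude false models. We characterize, by a single inequality, all attainable exclusion exponents of the form $\int e(f_*,f_\theta)\,dP$. The best constant in front of $\frac12\|f_*-f_\theta\|_P^2$ is $1-\frac1{r+1}-\frac1m$, where the last term is the price of blindness. The nearest neighbor ranking of Csáji and Tamás, with distances measured under the input distribution, attains it. Two further rankings attain the same constant locally in the Fisher metric. For $r=1$ we also find the exact minimax exponent at finite separation.

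## I. Introduction

The regression function of a classification problem determines both the optimal classifier and its conditional risk. Csáji and Tamás [1] build confidence regions for it with exact coverage at every sample size. They simulate labels from a candidate model at the observed inputs and rank the original sample among the simulated ones.

Their Algorithms I and II never evaluate the candidate. They pick the odd one out of $m$ samples by summing pairwise squared distances, so they apply even if the model is only available as a simulator. It is natural to ask what this blindness costs, and whether summing squared distances is the right way to rank. The later methods [2], [3] compare each estimate with the candidate itself. The paper [3] proves exponential bounds for such statistics, but to our knowledge no optimality result is available for blind ones.

We answer both questions for every $m\ge3$ and every confidence level $q/m\in(0,1)$. Theorem 1 describes the attainable exponents, Theorem 2 shows that the ranking of [1] is minimax, and Theorems 3 and 4 give rankings that adapt to the noise level of the labels.

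The closest earlier work is on *universal outlier hypothesis testing*, where one of $m$ sequences over a finite alphabet has a different law from the rest. This corresponds to $r=1$ without inputs. Li, Nitinawarat and Veeravalli [4] show that the optimal exponent with known laws is twice the Bhattacharyya distance, and that a universal test approaches it as $m\to\infty$. Optimality at fixed $m$ is known in a different formulation, with a reject option [5]. We know of no earlier exact minimax exponent at fixed $m$ without that option.

We use three older ideas. Distance from the mean is the classical statistic for normal slippage problems [6]. Penalizing a likelihood by the target exponent is the competitive minimax device of Feder and Merhav [7]. Our converse is a change of measure, as in bounds for list decoding [8].

## II. Preliminaries

### A. Binary Classification

The input space $\mathbb X$ has a countably generated $\sigma$-algebra and carries some nonatomic distribution. We observe $n$ i.i.d. input-label pairs. The inputs $x_1,\dots,x_n$ have distribution $P$, and a label in $\{+1,-1\}$ has conditional mean $f_*(x)$. A candidate is any measurable $f_\theta:\mathbb X\to[-1,1]$, and $\|\cdot\|_P$ is the $L^2(P)$ norm.

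### B. Resampling and Ranking

Fix integers $m\ge3$ and $1\le q<m$, and set
$$r=m-q,\qquad \gamma=1-\frac1{r+1}-\frac1m>0 .$$

Let $y_0\in\{\pm1\}^n$ be the row of observed labels. Given a candidate, simulate rows $y_1,\dots,y_{m-1}$ with independent entries of means $f_\theta(x_j)$. The sample $\mathcal D_i$ consists of the inputs, row $i$, and a tie-breaker $\sigma(i)$, where $\sigma$ is an independent uniform permutation.

A *ranking function* $\psi$ takes $m$ samples and returns a rank in $\{1,\dots,m\}$ for the first one. It ignores the order of the others and gives different ranks to different samples [1]. We call row $i$ *flagged* if $\psi(\mathcal D_i,\{\mathcal D_k\}_{k\ne i})>q$, so exactly $r$ rows are flagged. The confidence region is
$$\Theta_n=\{\theta:\ \text{row }0\text{ is not flagged}\}.$$
It covers the true model with probability exactly $q/m$ [1, Theorem 1].

A *blind ranking* is a sequence of ranking functions, one for each $n$, that is the same for all candidates. Our constructions sort statistics $T_0,\dots,T_{m-1}$ in increasing order and break ties by $\sigma$. For them,
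$$\theta\in\Theta_n\ \Longrightarrow\ T_i\ge T_0\ \text{ for at least } r \text{ indices } i\neq0. \tag{1}$$

### C. Divergences and Tail Bounds

For $u\in[-1,1]$ let $p_u(y)=(1+uy)/2$, with expectation $\mathbb E_u$. Let $\mathrm{kl}(a,u)$ be the Kullback–Leibler divergence of $p_a$ from $p_u$. If $z_1,\dots,z_l$ have mean $\bar z$, then
$$\sum_j\mathrm{kl}(z_j,v)=\sum_j\mathrm{kl}(z_j,\bar z)+l\,\mathrm{kl}(\bar z,v). \tag{2}$$
We also use the Gibbs formula $\min_a\{\mathrm{kl}(a,v)-\mathbb E_ah\}=-\log\mathbb E_v\exp h$, and the quantity
$$C(w_0,\dots,w_r)=\min_a\sum_{i=0}^r\mathrm{kl}(a,w_i)=-(r+1)\log\sum_{y=\pm1}\prod_{i=0}^rp_{w_i}(y)^{1/(r+1)}.$$

Two tail bounds are needed. If $l$ independent labels have average mean $u$, then by [9, Theorem 1]
$$\mathbb P(\text{their average equals }a)\le\exp(-l\,\mathrm{kl}(a,u)). \tag{3}$$
If $\xi$ is a vector of independent centered labels and $A\neq0$ is positive semidefinite, then the sub-Gaussian bound of [10], with $\operatorname{tr}A^2\le\|A\|\operatorname{tr}A$, gives
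$$\mathbb P\big(\sqrt{\xi^{\mathrm T}A\xi}\ge s\big)\le\exp\Big(-\frac{(s-\sqrt{\operatorname{tr}A})_+^2}{2\|A\|}\Big). \tag{4}$$

## III. Exponents of Blind Rankings

### A. Exclusion Exponents

Since only labels are resampled, we condition on the inputs. Put $\iota_n=\mathbb P(\theta\in\Theta_n\mid x_1,\dots,x_n)$ and define the *exclusion exponent*
$$\mathcal E_\psi(P,f_*,f_\theta)=\sup\{t\ge0:\ \mathbb P(\iota_n\le\exp(-nt))\to1\}.$$

A *profile* is a continuous function $e:[-1,1]^2\to[0,\infty)$. A ranking *attains* it if
$$\mathcal E_\psi(P,f_*,f_\theta)\ge\int e(f_*(x),f_\theta(x))\,P(dx)\qquad\text{for all }P,f_*,f_\theta .$$

For comparison, suppose that $f_*$ and $f_\theta$ are known and take values in $(-1,1)$. Rank the rows by their likelihood ratios $\Lambda_i$. Applying Markov's inequality to $\prod_{i\in I}(\Lambda_i/\Lambda_0)^{1/(r+1)}$, for each set $I$ of $r$ simulated rows, gives the exponent $\int e_0\,dP$, where $e_0(u,v)=C(u,v,\dots,v)$. This standard Chernoff bound is our benchmark. Near the diagonal,
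$$e_0(u,v)\sim\frac r{r+1}\cdot\frac{(u-v)^2}{2(1-v^2)}.$$

### B. A Converse Bound

A blind ranking must serve several explanations of the same data at once. For $z=(z_0,\dots,z_{m-1})\in[-1,1]^m$ let
$$J_i(z;u,v)=\mathrm{kl}(z_i,u)+\sum_{j\ne i}\mathrm{kl}(z_j,v).$$
This is the cost of seeing row means $z$ when row $i$ has mean $u$ and the others have mean $v$. For $\mathbf u,\mathbf v\in[-1,1]^{r+1}$ define
$$K(\mathbf u,\mathbf v)=\min_z\sum_{i=0}^rJ_i(z;u_i,v_i).$$
The minimization separates over the coordinates of $z$, so, with $0\cdot\infty=0$,
$$K(\mathbf u,\mathbf v)=\sum_{j=0}^rC(v_0,\dots,v_{j-1},u_j,v_{j+1},\dots,v_r)+(m-r-1)\,C(v_0,\dots,v_r). \tag{5}$$

**Lemma 1.** *Let $B_0,\dots,B_r$ partition $\mathbb X$ into sets of equal $P$-probability. For $i=0,\dots,r$, let $f^i=u_{i\oplus l}$ and $g^i=v_{i\oplus l}$ on $B_l$, where $\oplus$ is addition modulo $r+1$. Then every blind ranking satisfies*
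$$\min_i\ \mathcal E_\psi(P,f^i,g^i)\le\frac{K(\mathbf u,\mathbf v)}{r+1}.$$

*Proof.* Assume that $K<\infty$, and let $z$ be a minimizer. Given the inputs, define a law $R$ with independent labels as follows. At an input in $B_l$, row $j$ has mean $z_{j\oplus l}$ if $j\le r$, and mean $z_j$ if $j>r$. Let $R_i$ be the law under which row $i$ follows $f^i$ and all other rows follow $g^i$. Under each law, $\sigma$ is uniform and independent of the labels.

An input in $B_l$ contributes $J_{i\oplus l}(z;u_{i\oplus l},v_{i\oplus l})$ to the divergence of $R$ from $R_i$. Hence, for almost every input sequence, this divergence divided by $n$ tends to $K/(r+1)$, for each $i$. Under $R$, the log-likelihood ratio is a sum of $n$ independent, uniformly bounded terms. By Chebyshev's inequality, for every $\eta>0$,
$$R\Big(\log\frac{dR}{dR_i}>n\Big(\frac K{r+1}+\eta\Big)\Big)\to0 .$$

Only $r$ rows are flagged. So for each $n$ some $i\le r$ is unflagged with $R$-probability at least $1/(r+1)$. For this $i$ and all large $n$,
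$$R_i(\text{row }i\text{ is not flagged})\ge\exp\Big(-n\Big(\frac K{r+1}+2\eta\Big)\Big).$$
The ranking is symmetric and blind, so the left side is $\iota_n$ for the pair $(f_*,f_\theta)=(f^i,g^i)$. Thus the $r+1$ exponents cannot all exceed $K/(r+1)+2\eta$. ∎

Write $\chi^2=\int(f_*-f_\theta)^2/(1-f_\theta^2)\,dP$ for the local Fisher distance.

**Corollary 1.** *Fix a blind ranking and a nonatomic $P$.*

*(a) For each $v\in(-1,1)$ there are pairs $(f_*,f_\theta)$ with $\chi^2>0$, tending uniformly to the constant $v$, along which $\mathcal E_\psi\le(\gamma+o(1))\chi^2/2$.*

*(b) The infimum of $\mathcal E_\psi/\int e_0\,dP$, over pairs with values in $(-1,1)$ and a positive denominator, is zero.*

*Proof.* (a) Let $\delta=(1,-1,0,\dots,0)\in\mathbb R^m$, and choose
$$u_i=v+\varepsilon\delta_i\Big(1-\frac1m\Big),\qquad v_i=v-\frac{\varepsilon\delta_i}m,\qquad z_j=v+\frac{\varepsilon\delta_j}{r+1}.$$
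We have $\mathrm{kl}(v+\varepsilon a,v+\varepsilon b)=\varepsilon^2(a-b)^2/(2(1-v^2))+O(\varepsilon^3)$. Since $\sum_j\delta_j=0$,
$$J_i(z;u_i,v_i)=\frac{\varepsilon^2}{2(1-v^2)}\Big[\frac{|\delta|^2}{(r+1)^2}-\frac{2\delta_i^2}{r+1}+\Big(1-\frac1m\Big)\delta_i^2\Big]+O(\varepsilon^3).$$
The brackets sum to $\gamma|\delta|^2$ over $i\le r$. Each pair in Lemma 1 has $\chi^2\sim\varepsilon^2|\delta|^2/((r+1)(1-v^2))$, which proves the claim.

(b) Take $(u_0,v_0)=(u,-u)$, and let $u_i=v_i=w=(u_0+(m-1)v_0)/m$ for $i\ge1$. At $z=(u_0,v_0,\dots,v_0)$ we have $J_0=0$. For $i\ge1$,
$$J_i=\mathrm{kl}(u_0,w)+(m-1)\,\mathrm{kl}(v_0,w)\le\log m+1,$$
because $p_w\ge p_{u_0}/m$ and $p_w\ge(1-1/m)p_{v_0}$. So $K\le r(1+\log m)$, whereas $\int e_0\,dP=e_0(u,-u)/(r+1)\to\infty$ as $u\to1$. ∎

### C. Attainable Profiles

Fix nested finite partitions of $\mathbb X$ that generate its $\sigma$-algebra, the $n$th having $M_n=o(n)$ cells. For a cell $B$ that contains $n_B>0$ inputs, let $z_B\in[-1,1]^m$ collect the label averages of the $m$ rows. Let $u_B$ and $v_B$ be the averages of $f_*$ and $f_\theta$ over these inputs.

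**Lemma 2.** *Let $e$ be a profile. Let $s_0,\dots,s_{m-1}$ be real functions on $[-1,1]^m$ that are permuted when the coordinates are. Suppose that*

*(i) $s_i(z)+J_i(z;u,v)\ge e(u,v)$ for all $i,z,u,v$;*

*(ii) $\sum_{i\in I}s_i(z)\le0$ for all $z$ and all sets $I$ of $r+1$ indices.*

*Then ranking by $T_i=\sum_Bn_Bs_i(z_B)$ is blind, satisfies*
$$\iota_n\le(1+n/M_n)^{mM_n}\exp\Big(-\sum_Bn_B\,e(u_B,v_B)\Big), \tag{6}$$
*and attains $e$. If $e>0$ off the diagonal, it is also strongly consistent: a candidate with $\|f_\theta-f_*\|_P>0$ is almost surely included only finitely often.*

*Proof.* If $\theta\in\Theta_n$, then (1) and (ii) give $(r+1)T_0\le0$. By (i),
$$\sum_Bn_BJ_0(z_B;u_B,v_B)\ge\sum_Bn_B\,e(u_B,v_B).$$
By (3), each value of the array $(z_B)_B$ has conditional probability at most $\exp(-\sum_Bn_BJ_0(z_B;u_B,v_B))$. There are at most $\prod_B(n_B+1)^m\le(1+n/M_n)^{mM_n}$ values. This proves (6), and its prefactor is $\exp(o(n))$.

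Next, put $F=(f_*,f_\theta)$. Choose $G$, constant on the cells of one of the partitions, with $\int|F-G|\,dP<\eta$. On all finer partitions, the cell averages of $F$ differ from $F$, in empirical $L^1$ norm, by at most $\frac2n\sum_j|F-G|(x_j)$. This is eventually below $2\eta$. Uniform continuity of $e$ and the strong law of large numbers now give
$$\frac1n\sum_Bn_B\,e(u_B,v_B)\to\int e(f_*,f_\theta)\,dP\qquad\text{a.s.} \tag{7}$$
So $e$ is attained. If the limit is positive, then $\sum_n\iota_n<\infty$ almost surely, and the Borel–Cantelli lemma applies conditionally on the inputs. ∎

Our main abstract result is the following.

**Theorem 1.** *A profile $e$ is attained by some blind ranking if and only if*
$$\sum_{i=0}^re(u_i,v_i)\le K(\mathbf u,\mathbf v)\qquad\text{for all }\mathbf u,\mathbf v\in[-1,1]^{r+1}. \tag{8}$$

*Proof.* Each pair in Lemma 1 has $\int e\,dP=\sum_ie(u_i,v_i)/(r+1)$, so (8) is necessary. Conversely, assume (8) and put
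$$s_i(z)=\sup_{u,v}\,\{e(u,v)-J_i(z;u,v)\}. \tag{9}$$
These functions are finite and symmetric, and they satisfy (i). The definition of $K$ and (8) give (ii) for $I=\{0,\dots,r\}$, and symmetry gives it for every $I$. Lemma 2 completes the proof. ∎

Thus a question about all rankings, input distributions and regression functions reduces to one inequality in $2r+2$ real variables.

## IV. Optimal Constructions

We now give three rankings that meet the converse bound. All of them have exact coverage, by [1, Theorem 1].

### A. Ranking A (Distance Based)

Let $S$ be a nonzero linear map from $\mathbb R^n$ to a Hilbert space, depending only on the inputs. Following [1], put
$$T_i=\sum_{j=0}^{m-1}\|Sy_i-Sy_j\|^2. \tag{10}$$
Algorithm I of [1] has this form. So does Algorithm II, since the embedding of a labeled point is affine in its label.

Let $\Delta=(f_*(x_j)-f_\theta(x_j))_{j\le n}$, and let $\xi_i$ be row $y_i$ minus its conditional mean.

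**Lemma 3.** *If $\theta\in\Theta_n$, then $\sum_i\|S\xi_i\|^2\ge\gamma\|S\Delta\|^2$. Consequently, with $A=S^*S$,*
$$\iota_n\le\exp\Big(-\frac{(\sqrt\gamma\,\|S\Delta\|-\sqrt{m\operatorname{tr}A})_+^2}{2\|A\|}\Big). \tag{11}$$

*Proof.* Let $\zeta_i=Sy_i-\frac1m\sum_jSy_j$. Then $T_i=m\|\zeta_i\|^2+\sum_j\|\zeta_j\|^2$, so (1) implies
$$\sum_j\|\zeta_j\|^2\ge(r+1)\|\zeta_0\|^2.$$
The conditional mean of $\zeta_i$ is $(\mathbb I(i=0)-1/m)S\Delta$. Centering across the rows does not increase a sum of squares, and $\sum_i\zeta_i=0$. Therefore
$$\begin{aligned}
\sum_i\|S\xi_i\|^2&\ge\sum_i\big\|\zeta_i-(\mathbb I(i=0)-1/m)S\Delta\big\|^2\\
&=\sum_i\|\zeta_i\|^2-2\langle\zeta_0,S\Delta\rangle+(1-1/m)\|S\Delta\|^2\\
&\ge(r+1)\|\zeta_0\|^2-2\langle\zeta_0,S\Delta\rangle+(1-1/m)\|S\Delta\|^2\ \ge\ \gamma\|S\Delta\|^2 .
\end{aligned}$$
Now apply (4) to the stacked vector $(\xi_0,\dots,\xi_{m-1})$. ∎

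Let $P_n$ denote the empirical distribution of the inputs.

**Theorem 2.** *The ranking (10) satisfies*
$$\mathcal E_\psi(P,f_*,f_\theta)\ge\frac\gamma2\,\|f_*-f_\theta\|_P^2\qquad\text{for all }f_*,f_\theta$$
*in each of the following cases.*

*(a) $P$ is arbitrary, and $Sy\in L^2(P_n)$ is the cell average of $y$ on the partitions of Section III-C.*

*(b) $\mathbb X\subseteq\mathbb R^d$ and $P$ has a density. The function $Sy\in L^2(\nu)$ is the $k$-nearest neighbor estimate, where $\nu=P$ or $\nu=P_n$, and $k=k_n$ satisfies $k\to\infty$ and $k/n\to0$.*

*No blind ranking achieves a constant larger than $\gamma/2$, even for a fixed and known nonatomic $P$.*

*Proof.* The last claim is Corollary 1(a) with $v=0$.

In case (a), $nA$ is an orthogonal projection of rank at most $M_n$. Thus $\|A\|=1/n$ and $\operatorname{tr}A\to0$. By (7), $\|S\Delta\|^2\to\|f_*-f_\theta\|_P^2$, and (11) applies.

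In case (b), let $N(x)$ be the indices of the $k$ inputs nearest to $x$; ties have probability zero. Define
$$\omega_j=\frac nk\,\nu\{x:\ j\in N(x)\}.$$
Then $\sum_j\omega_j=n$ and $\operatorname{tr}A=1/k$. By Jensen's inequality, for every $a\in\mathbb R^n$,
$$\|Sa\|^2\le\frac1n\sum_j\omega_ja_j^2. \tag{12}$$

We first show that $\mathbb E|\omega_1-1|\to0$. Fix $\eta\in(0,1)$ and condition on $x_1=x$, a Lebesgue point of the density $p$ with $p(x)>0$. Let $U(x')$ be the closed ball around $x'$ with volume $(1-\eta)k/(np(x))$. By the Lebesgue point property,
$$P(U(x'))=(1-\eta+o(1))\,k/n\qquad\text{uniformly in }x'\in U(x).$$
If $x'\in U(x)$ and $1\notin N(x')$, then $U(x')$ contains at least $k-1$ inputs other than $x_1$ and $x'$. By Chebyshev's inequality, this has probability $o(1)$, uniformly in $x'$. Hence $\frac nk\nu\{x'\in U(x):1\notin N(x')\}$ has conditional mean $o(1)$. Also, $\frac nk\nu(U(x))\to1-\eta$ in probability.

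It follows that $\omega_1\ge1-2\eta$ with probability tending to one. As $\eta$ is arbitrary, $\mathbb E(1-\omega_1)_+\to0$. Exchangeability gives $\mathbb E\omega_1=1$, so $\mathbb E|\omega_1-1|\to0$.

Next we show that $\|S\Delta\|\to\|f_*-f_\theta\|_P$ in probability. Take a bounded, uniformly continuous $g$ within $\eta$ of $f_*-f_\theta$ in $L^2(P)$, and identify it with its vector of values at the inputs. By (12) and the previous step,
$$\mathbb E\|S(\Delta-g)\|^2\le\eta^2+o(1).$$
The distance from a $P$-distributed point to its $k$th neighbor tends to zero in probability [11, Lemma 6.1]. Hence $\|Sg-g\|_\nu\to0$ in probability, while $\|g\|_\nu\to\|g\|_P$. Letting $\eta\to0$ proves the claim.

Finally, let $I=\{j:\omega_j\le1+\eta\}$ and $b_n=\frac1n\sum_{j\notin I}\omega_j$. Then $\mathbb Eb_n\le(1+1/\eta)\mathbb E|\omega_1-1|\to0$. By (12), the restriction of $A$ to the coordinates in $I$ has norm at most $(1+\eta)/n$, and its trace is at most $1/k$. The remaining coordinates contribute at most $2\sqrt{mb_n}$ to $(\sum_i\|S\xi_i\|^2)^{1/2}$, again by (12). The first part of Lemma 3 and (4) give
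$$\iota_n\le\exp\Big(-\frac n{2(1+\eta)}\big(\sqrt\gamma\,\|S\Delta\|-2\sqrt{mb_n}-\sqrt{m/k}\big)_+^2\Big).$$
Let $n\to\infty$ and then $\eta\to0$. ∎

Algorithm I of [1] uses the Lebesgue norm. For uniform inputs it is therefore minimax as it stands, under the window conditions assumed there. With the empirical norm it is minimax for every input density.

To isolate the price of blindness, suppose that $f_\theta$ may be used. One can then rank by $\|S(y_i-f_\theta)\|$, as Algorithm III of [1] does. The inequality $\|a-b\|^2+r\|a\|^2\ge\frac r{r+1}\|b\|^2$ gives Lemma 3 with $r/(r+1)$ in place of $\gamma$. This constant is optimal by Lemma 1 with all pairs equal, a case in which blindness is not used. The loss due to blindness is thus exactly $1/m$.

### B. Ranking B (Entropy Based)

Ranking A gives the same weight to inputs with noisy labels and to inputs with nearly deterministic ones. For $r\ge2$ we replace squared distances by divergences:
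$$T_i=\sum_Bn_B\,\mathrm{kl}(z_{B,i},\bar z_B), \tag{13}$$
where $\bar z_B$ is the mean of the $m$ coordinates of $z_B$. With $w=(a+(m-1)b)/m$, define
$$\begin{aligned}
G(a,b)&=r\,\mathrm{kl}(a,w)-(m-1)\,\mathrm{kl}(b,w),\\
e_{\mathrm B}(u,v)&=\min_{a,b\in[-1,1]}\{\mathrm{kl}(a,u)+(m-1)\,\mathrm{kl}(b,v)+G(a,b)\}.
\end{aligned}$$

**Theorem 3.** *Let $r\ge2$. Then $e_{\mathrm B}$ is a profile, and the ranking (13) attains it and is strongly consistent. Moreover, as $u-v\to0$,*
$$e_{\mathrm B}(u,v)\ge\big(\gamma-O(|u-v|)\big)\frac{(u-v)^2}{2(1-v^2)}, \tag{14}$$
*uniformly for $v$ in compact subsets of $(-1,1)$.*

*Proof.* Put $\varphi(t)=t\log t-t+1$. For each label $y$ with $p_w(y)>0$, write $p_b(y)/p_w(y)=1-s$. Then $p_a(y)/p_w(y)=1+(m-1)s$, with $s\le1$. We use the elementary bounds
$$\varphi(1-s)\le s^2,\qquad\varphi(1+t)\ge\frac{t^2}{2+2t_+/3}.$$
They give
$$r\,\varphi(1+(m-1)s)\ge\frac{3(m-1)^2}{m+2}\,s^2\ge\frac65(m-1)\,\varphi(1-s).$$
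Averaging over $y\sim p_w$ shows that $G\ge0$, with equality only if $a=b$. Hence $e_{\mathrm B}\ge0$, and it vanishes only on the diagonal.

The ratios above are bounded, so $G$ is continuous on the closed square. Thus $e_{\mathrm B}$ is finite and lower semicontinuous. For upper semicontinuity, keep a minimizer $(a,b)$ fixed while $(u,v)$ moves. The only exception is a boundary value of $u$, where necessarily $a=u$ and we let $a$ move with $u$; the same applies to $v$ and $b$.

Let $H(z)=\sum_j\mathrm{kl}(z_j,\bar z)$ and $s_i(z)=(r+1)\mathrm{kl}(z_i,\bar z)-H(z)$. These scores induce the same order as (13), and they satisfy (ii) of Lemma 2. Let $b$ be the mean of the coordinates other than $z_i$. Applying (2) to those coordinates in both $J_i$ and $H$ gives
$$J_i(z;u,v)+s_i(z)=\mathrm{kl}(z_i,u)+(m-1)\,\mathrm{kl}(b,v)+G(z_i,b)\ge e_{\mathrm B}(u,v).$$
So (i) holds, and Lemma 2 applies.

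It remains to prove (14). For interior $u$ and $v$, identity (2) rewrites the objective defining $e_{\mathrm B}$ as
$$-\mathbb E_a\log(p_u/p_v)+(r+1)\,\mathrm{kl}(a,w)+m\,\mathrm{kl}(w,v).$$
Let $h=(p_u/p_v)^{1/(r+1)}-1$. By the Gibbs formula and $\log(1+t)\le t$, the first two terms sum to at least $-(r+1)\mathbb E_wh$. A second use of the Gibbs formula gives
$$e_{\mathrm B}(u,v)\ge-m\log\mathbb E_v\exp\big((r+1)h/m\big).$$
Put $\lambda=p_u/p_v-1$, so that $\mathbb E_v\lambda=0$ and $\mathbb E_v\lambda^2=(u-v)^2/(1-v^2)$. Since
$$(r+1)h=\lambda-\frac{r\lambda^2}{2(r+1)}+O(|\lambda|^3),$$
the last bound equals $\frac12\big(\frac r{r+1}-\frac1m\big)\mathbb E_v\lambda^2+O(|u-v|^3)$. ∎

### C. Ranking C (Angle Based)

For $r=1$ we can be exact away from the diagonal as well. Define
$$\alpha(u,v)=\tfrac12|\arcsin u-\arcsin v|,\qquad\beta(t)=-2\log\cos t .$$
Then $\sum_y\sqrt{p_u(y)p_v(y)}=\cos\alpha(u,v)$, so the benchmark is $e_0=C=\beta(\alpha)$. Put
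$$\Phi_m(\alpha)=\min_{0\le t\le\alpha}\Big\{\beta(\alpha-t)+\frac{m-2}2\,\beta(t)\Big\}.$$
Ranking C is the ranking of Lemma 2 with the scores (9) for $e=\Phi_m\circ\alpha$.

**Theorem 4.** *Let $r=1$. Ranking C attains $\Phi_m\circ\alpha$ and is strongly consistent, and*
$$\Phi_m(\alpha)\ge(1-2/m)\,\alpha^2. \tag{15}$$
*For every $\alpha_0\in(0,\pi/4]$,*
$$\sup_{\psi\text{ blind}}\ \inf\big\{\mathcal E_\psi(P,f_*,f_\theta):\ \alpha(f_*(x),f_\theta(x))=\alpha_0\text{ for all }x\big\}=\Phi_m(\alpha_0).$$

*Proof.* The function $\Phi_m$ is finite and continuous on $[0,\pi/2]$. Bound (15) follows from $\beta(t)\ge t^2$ by minimizing a quadratic in $t$. By (5),
$$K=\beta(\alpha(u_0,v_1))+\beta(\alpha(u_1,v_0))+(m-2)\,\beta(\alpha(v_0,v_1)).$$
Take $t=\min\{\alpha(v_0,v_1),\alpha(u_0,v_0)\}$. The triangle inequality for $\alpha$ and the monotonicity of $\beta$ give
$$\Phi_m(\alpha(u_0,v_0))\le\beta(\alpha(u_0,v_1))+\frac{m-2}2\,\beta(\alpha(v_0,v_1)).$$
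Adding the same inequality with the indices exchanged proves (8). Theorem 1 and Lemma 2 give attainability and strong consistency.

For the converse, let $t$ be the minimizer for $\alpha_0$. Choose
$$u_0=-u_1=\sin(2\alpha_0-t),\qquad v_1=-v_0=\sin t .$$
The arguments of the sines lie in $[0,\pi/2]$. Hence both pairs $(u_i,v_i)$ have angle $\alpha_0$, while
$$\alpha(u_0,v_1)=\alpha(u_1,v_0)=\alpha_0-t,\qquad\alpha(v_0,v_1)=t.$$
Thus $K=2\Phi_m(\alpha_0)$, and Lemma 1 finishes the proof. ∎

Here $1-2/m=2\gamma$, and $\alpha^2\sim(u-v)^2/(4(1-v^2))$ near the diagonal. Theorems 3 and 4 therefore show that Corollary 1(a) is tight for all $m\ge3$ and all $r$. Since $\alpha\ge|u-v|/2$, Ranking C also has the minimax guarantee of Ranking A.

In the last proof the two explanations are mirror images, so $J_0=J_1$ at the minimizer $z$. The argument of Lemma 1 then works with constant functions. Consequently, $\Phi_m(\alpha_0)$ is also the minimax exponent in the problem of [4] for $m$ Bernoulli sequences whose two laws are at angle $\alpha_0\le\pi/4$.

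## V. Numerical Examples

The table evaluates our formulas for $90\%$ confidence regions. The last column is the fraction of the non-blind minimax exponent that an optimal blind ranking retains.

| $m$ | $r$ | blind, $\gamma$ | non-blind, $r/(r+1)$ | ratio |
|---|---|---|---|---|
| 10 | 1 | 0.400 | 0.500 | 0.800 |
| 20 | 2 | 0.617 | 0.667 | 0.925 |
| 50 | 5 | 0.813 | 0.833 | 0.976 |
| 100 | 10 | 0.899 | 0.909 | 0.989 |

The experiments in [1] use $m=50$, where blindness costs $2.4\%$ of the exponent. At $m=2$ the formula for $\gamma$ gives zero, in line with the assumption $m\ge3$ made there.

For a finite separation, take $m=10$, $r=1$, $f_*\equiv1/2$ and $f_\theta\equiv-1/2$. Ranking A guarantees the exponent $0.200$. Ranking C guarantees $\Phi_{10}(\pi/6)\approx0.225$, the minimax value at this angle. The benchmark is $\log(4/3)\approx0.288$.

## VI. Conclusions

We determined which exclusion profiles are available to a ranking that sees only the original and the simulated samples. The optimal quadratic constant is $1-\frac1{r+1}-\frac1m$. Ranking among finitely many samples costs $\frac1{r+1}$, and not knowing the candidate costs a further $\frac1m$. Summing squared distances, as proposed in [1], is minimax in $L^2(P)$. The entropy and angle based rankings are locally minimax at every noise level. Far from the diagonal blindness can be much more expensive, since no blind ranking secures a fixed fraction of the benchmark for all pairs.

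Our exponents are conditional on the inputs and concern one candidate at a time. The converse bounds are worst-case statements, so a blind ranking tuned to a particular pair can do better at that pair. For $r\ge2$, inequality (8) decides whether any given profile is attainable, but we have no counterpart of the explicit formula in Theorem 4.
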